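# EXACT LIMITS ON THE GAIN FROM PRIOR KNOWLEDGE IN ROBUST POSTERIOR MEAN SCREENING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Posterior mean screening (PMS) is meant to improve variable screening when prior knowledge is correct, and to remain consistent when it is not. We determine how far both aims can be met together in ultrahigh-dimensional linear regression with independent normal predictors. We obtain the exact frontier between gain and robustness over all normal priors, including priors chosen after seeing the design. Knowledge of which features are likely to be active can be used in full at no first-order cost. Knowledge of a group structure cannot. A single prior that remains rate optimal when the grouping is wrong reduces the required sample size by a factor of at most 9/4, however large the groups are. For an ensemble of any fixed number of zero-mean priors, or of two arbitrary priors, the factor is at most 4. Both constants are sharp. Three priors, two of them with nonzero means, remove the trade-off. We also find the optimal tuning of the PMS selection statistic when the prior list is much longer than the sample.

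*Key words and phrases:* Ensemble learning, group structure, posterior mean screening, prior misspecification, screening consistency.

## 1. Introduction

Variable screening ranks a very large number of predictors by a simple statistic and discards most of them. Sure independence screening (Fan and Lv (2008)) and the high-dimensional ordinary least-squares projection (HOLP) (Wang and Leng (2016)) use the data alone. Later methods also use a preselected set of features (Barut, Fan and Verhasselt (2016)), a partition of the features (Kang, Hong and Li (2017)), or neighborhoods of correlated features (Sanyal and Prempeh (2026)). He and Kang (2022) encoded prior knowledge in a normal prior and ranked features by the posterior mean. They also proposed combined PMS (CPMS), the maximum of several PMS statistics. They gave sufficient conditions for screening consistency under misspecified priors, and reported large gains in simulations with informative priors. This raises the question studied here: how large can the gain be for a prior that is also robust?

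Existing theory considers one parameter space at a time. Sharp thresholds for support recovery are known without prior structure (Genovese et al. (2012); Butucea et al. (2018); Gao and Stoev (2020)). Minimax signal conditions are known when a group structure is assumed to hold (Butucea et al. (2023); Liu et al. (2025)). Closest to this work, Wang, Leng and Dunson (2015) characterized the linear screeners that are consistent for all sparse signals in the noiseless model, through restricted diagonal dominance, and gave a sufficient condition with noise. Trading performance under a prior against worst-case performance is an old idea (Hodges and Lehmann (1952); Bickel (1984)), which also underlies algorithms with predictions (Lykouris and Vassilvitskii (2021)). We know of no previous determination of this trade-off for screening.

A simple example shows the conflict. Suppose that the features form large groups, and that all nonzero coefficients equal $\pm t$. A positive prior correlation adds to the score of each feature $h$ times the average score of the rest of its group. The members of a uniformly active group then score about $(1+h)t$. However, a member whose sign opposes that of its group scores $(1-h)t$, and an inactive member of an active group scores $ht$. Robustness needs $h<1/2$. The signal is thus amplified by less than $3/2$, which corresponds to a factor of $9/4$ in the sample size.

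We prove that no other prior mean or covariance does better, and we find the whole frontier for every group size and every polynomial list length. The main difficulty is that a general prior produces scores with arbitrary scales, offsets and dependence. We handle this by hiding weak decoy signals in the noise and measuring every score against theirs. This reduces each lower bound to a problem about a convex function of two variables. The same reduction shows that CPMS needs exactly three priors to avoid the trade-off once the groups have five or more members.

Section 2 defines gain and robustness and gives the frontier for one prior. Section 3 specializes it to selection and group knowledge. Section 4 treats ensembles, Section 5 evaluates the limits numerically, and Section 6 discusses their scope. All proofs are in the Supplementary Material that follows the text.

## 2. Gain and Robustness of Posterior Mean Screening

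### 2.1. Notation and model specification

We write $\|\cdot\|$ for the Euclidean or operator norm, $e_i$ for the $i$th coordinate vector, and "w.h.p." for "with probability tending to one as $n\to\infty$." Consider the model

$$Y=X\beta+\epsilon, \tag{2.1}$$

where $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ has independent $\mathrm N(0,1)$ entries and $\epsilon\sim \mathrm N(0,\sigma^2I_n)$ is independent of $X$. We rescale the coefficients by

$$\beta=b_n\gamma,\qquad b_n=\sigma\sqrt{2\log p/n},$$

and let $\mathcal M=\{i:\gamma_i\ne0\}$, with $|\mathcal M|\le s$.

The prior knowledge is a list $\mathcal S$ of $q$ features, partitioned into $m$ groups of size $g\ge2$. It asserts that $\gamma$ vanishes off $\mathcal S$ and is constant on each group. The following conditions are assumed throughout.

*A1.* $p\ge n$, $s\log p=o(n)$, and $\log s=o(\log p)$.

*A2.* $s\ge 2g$, the size $g$ is fixed or tends to infinity, and $\log q/\log p\to\kappa\in(0,1]$.

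The last part of A1 is automatic when $p$ grows faster than every power of $n$. Put $\lambda=(g-1)^{-1/2}$ if $g$ is fixed, and $\lambda=0$ if $g\to\infty$.

### 2.2. Screening statistics

A screening statistic is a vector $T=(T_1,\dots,T_p)$ of functions of $(X,Y)$. Its top $d$ features form the set
$$\widehat{\mathcal M}_d=\{i:|\{l:T_l\ge T_i\}|\le d\}.$$
For a prior mean $\mu$, a positive-definite $\Lambda$, and $\theta\ge0$, PMS uses $T_i=|\hat\beta_i|$, where

$$\hat\beta=\mu+\Lambda X^{\mathrm T}\Omega(Y-X\mu),\qquad \Omega=(X\Lambda X^{\mathrm T}+\theta I_n)^{-1}. \tag{2.2}$$

CPMS takes the coordinatewise maximum of $K$ such statistics, with $K$ fixed.

Our lower bounds hold for a larger class. Call $T$ *$K$-affine* if

$$T_i=\max_{l\le K}|a_{il}^0+a_{il}^{\mathrm T}Y|,$$

where $a_{il}^0\in\mathbb R$ and $a_{il}\in\mathbb R^n$ are arbitrary measurable functions of $X$. Call it *$K$-linear* if all $a^0_{il}=0$. Every PMS statistic is 1-affine, even if $(\mu,\Lambda,\theta)$ depends on $X$. PMS with $\mu=0$ is 1-linear. So are the empirical Bayes selection and group statistics, (3.1) and (3.2) of He and Kang (2022), for a given list and partition. A CPMS statistic built from $K$ statistics of these three kinds is $K$-linear.

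### 2.3. Screening consistency

As in He and Kang (2022), consistency means separation of the active and inactive features. We say that $T$ is *consistent on* a class $\mathcal B$ if

$$\inf_{\gamma\in\mathcal B}P_\gamma\Big(\min_{i\in\mathcal M}T_i>\max_{i\notin\mathcal M}T_i\Big)\to1 .$$

Fix a bound $\rho\ge1$ on the ratio of signal sizes, and define

$$\mathcal A(t)=\{\gamma:1\le|\mathcal M|\le s,\ t\le|\gamma_i|\le\rho t\text{ for }i\in\mathcal M\}.$$

Let $\mathcal C(t)$ be the subset of $\mathcal A(t)$ on which the prior knowledge is correct.

**Definition 1.** For constants $G,R>0$, the statistic $T$ *attains* gain $G$ and robustness $R$ if it is consistent on $\mathcal C(t)$ for every $t>1/G$, and on $\mathcal A(t)$ for every $t>1/R$.

For a minimal coefficient $\beta_{\min}$, these thresholds correspond to the sample sizes $n_0/G^2$ and $n_0/R^2$, where $n_0=2\sigma^2\log p/\beta_{\min}^2$. The following benchmarks are of a standard kind.

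**Proposition 1.** *For $t<1$, no statistic is consistent on $\mathcal A(t)$, and none is consistent on $\mathcal C(t\sqrt{\kappa/g})$. If $p\ge n^3$, HOLP attains $(G,R)=(1,1)$.*

Thus $G^2$ is the saving in sample size over HOLP, and it cannot exceed $g/\kappa$. The value $R=1$ means that wrong knowledge costs nothing to first order. The requirement $R>0$ asks only that it cost a bounded factor.

### 2.4. The frontier for a single prior

Let $\mathcal E=\{(u,h)\in[0,\infty)^2:u^2+\lambda^2h^2\le1/\kappa\}$. For $0<R\le1$, define

$$G_1(R)=\max\big\{u+h:(u,h)\in\mathcal E,\ \rho h\le\min(1,\ u/2,\ u-R)\big\}.$$

**Theorem 1** (Frontier for PMS)**.** *If a 1-affine statistic attains $(G,R)$, then $R\le1$ and $G\le G_1(R)$. Conversely, every such pair is attained by PMS with $\mu=0$ and a nonrandom block diagonal $\Lambda$. When $g\to\infty$,*

$$G_1(R)=\frac1{\sqrt\kappa}+\frac1\rho\min\Big(1,\ \frac1{2\sqrt\kappa},\ \frac1{\sqrt\kappa}-R\Big). \tag{2.3}$$

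The optimal prior is explicit. Put

$$\omega_n=\sqrt{\log s/\log p}+\sqrt{s\log p/n},\qquad \delta_n=\omega_n^{1/2}\to0 .$$

Let $\Lambda(u,h)$ have diagonal entries $u$ on $\mathcal S$ and $1$ off $\mathcal S$. Its entries between distinct members of a group are $(1-\delta_n)h/(g-1)$, and all its other entries are zero. The frontier is attained by $\Lambda(u,h)$ at a maximizer $(u,h)$, with any $\theta\ge0$ such that $\operatorname{tr}\Lambda+\theta\ge(n^3p)^{1/2}$.

## 3. Two Types of Prior Knowledge

### 3.1. Priors on selection

The point $(u,h)=(\kappa^{-1/2},0)$ is feasible with $R=1$. Inflating the prior variance on the list by the factor $(\log p/\log q)^{1/2}$ therefore replaces $\log p$ by $\log q$ in the sample size, at no first-order cost when the list is wrong. This parallels the robustness of $p$-value weighting (Genovese, Roeder and Wasserman (2006)).

For $q>n$, He and Kang (2022) instead substitute into (2.2) an estimated mean supported on $\mathcal S$. With $\Lambda=I_p$ and $\theta=0$, it is

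$$\tilde\mu_{\mathcal S}=(X_{\mathcal S}^{\mathrm T}\Omega_{\mathcal S}X_{\mathcal S}+\tilde\tau^{-2}I_q)^{-1}X_{\mathcal S}^{\mathrm T}\Omega_{\mathcal S}Y,\qquad\Omega_{\mathcal S}=(X_{\mathcal S}X_{\mathcal S}^{\mathrm T})^{-1}.$$

They left general conditions on the hyperprior variance $\tilde\tau^2$ as an open problem. For long lists in model (2.1), the answer is as follows.

**Proposition 2.** *Let $\kappa<1$, $q\ge n^3$, and $1+\tilde\tau^2p/q\to u\in[1,\infty]$. If $u<\infty$, this statistic attains $(G,R)$ if and only if*
$$G\le\min(u,\kappa^{-1/2})\quad\text{and}\quad R\le\min\{1,(u\sqrt\kappa)^{-1}\}.$$
*If $u=\infty$, it is not consistent on $\mathcal A(t)$ for any fixed $t$.*

The best tuning is therefore $\tilde\tau^2\sim(\kappa^{-1/2}-1)q/p$. A fixed $\tilde\tau^2$ has no positive robustness.

### 3.2. Priors on group structure

When $q=p$, the knowledge concerns the shape of the signal but not its location. Then $\kappa=1$, and Theorem 1 gives

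$$G\le1+\rho^{-1}\min(1/2,\ 1-R)\le 3/2$$

for every $g$. In particular, any gain over HOLP forces $R<1$. For large groups and $\rho=1$, the frontier follows the line $G+R=2$ from $(1,1)$ to $(3/2,1/2)$. Beyond that point, the robustness drops to zero.

The proof of this bound uses the gain only at signals that are constant on one group. It therefore also covers spatial priors. If a family of activation regions contains $p^{1-o(1)}$ disjoint regions of a common size $g$ satisfying A2, then no spatial covariance with $R>0$ saves more than a factor of $9/4$ over that family.

## 4. Ensembles of Priors

### 4.1. Priors with zero mean

Including the noninformative prior in CPMS protects a feature whose sign opposes that of its group. It does not prevent an inactive member of an active group from being ranked too high. Define

$$G_2=\max\{u+h:(u,h)\in\mathcal E,\ \rho h\le1\}.$$

This equals $\sqrt{g/\kappa}$ if $\rho(g-1)\le\sqrt{g\kappa}$, which can happen only for $g=2$. Otherwise,

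$$G_2=\frac1\rho+\Big(\frac1\kappa-\frac{\lambda^2}{\rho^2}\Big)^{1/2}.$$

**Theorem 2** (Frontier for Zero-Mean CPMS)**.** *For every fixed $K$, if a $K$-linear statistic attains $(G,R)$, then $R\le1$ and $G\le G_2$. CPMS with two zero-mean priors attains $(G_2,1)$.*

For $\kappa=1$, a second prior raises the largest possible saving from $9/4$ to $4$, with no loss of robustness. Further zero-mean priors add nothing.

### 4.2. Priors with nonzero means

**Theorem 3** (Three Priors Remove the Trade-off)**.**

*(a) There is a CPMS statistic with three nonrandom priors that is consistent on both $\mathcal A(t)$ and $\mathcal C(t\sqrt{\kappa/g})$, for every $t>1$.*

*(b) If a 2-affine statistic attains $(G,R)$, then $G\le(1+1/\rho)/\sqrt\kappa$.*

*Hence, for $g\ge5$, three is the least number of priors with which CPMS meets both limits in Proposition 1.*

To describe the rule in (a), let $z=X^{\mathrm T}Y/(nb_n)$. Let $\Pi$ be the orthogonal projection that averages within groups and is zero off $\mathcal S$. Up to scale and negligible terms, the statistic is

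$$T_i=\max\big\{|z_i|,\ 1+\delta_n+\delta_n|(\Pi z)_i|\big\}. \tag{4.1}$$

The two nonzero prior means, which depend on $\sigma$, place the group scores just above the noise level. Individually significant features are ranked first, and group evidence orders the rest.

### 4.3. Screening with a larger model

One may be content to retain the important features in a larger model, without separating them from the others. Let $sg\le d$ and $\log d=o(\log p)$. Say that $T$ *weakly attains* $(G,R)$ if $\{i:|\gamma_i|\ge t\}\subset\widehat{\mathcal M}_d$ w.h.p., uniformly over each of the following classes:

- $\mathcal C(t)$, for every $t>1/G$;
- $\{\gamma:|\mathcal M|\le s,\ \|\gamma\|_\infty\le\rho t\}$, for every $t>1/R$.

In the second class, small coefficients may be present but need not be retained.

**Theorem 4** (Frontier for Sure Screening)**.** *Let $g$ be fixed. Some 1-affine statistic weakly attains $(G,R)$ if and only if $R\le1$ and*
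$$G\le\max\{u+h:(u,h)\in\mathcal E,\ \rho h\le u-R\}.$$
*Every such pair is weakly attained by PMS. CPMS with two zero-mean priors weakly attains $(\sqrt{g/\kappa},1)$.*

For $\kappa=1$, a single prior still satisfies $G+R\le2$, whatever the value of $g$. Its bounded gain is therefore not an artifact of requiring separation.

## 5. Numerical Comparison

Table 1 evaluates Theorems 1–3 for $\kappa=\rho=1$. The entries are values of the limiting formulas, not simulation results. The second row equals $9(g-1)/(4g-3)$.

Table 1. Largest saving $G^2$ in sample size from a correct group structure.

| Statistic | Robustness | $g=2$ | $g=3$ | $g=10$ | $g=100$ | $g\to\infty$ |
|---|---|---|---|---|---|---|
| One prior | $R=1$ | 1 | 1 | 1 | 1 | 1 |
| One prior | some $R>0$ | 1.80 | 2.00 | 2.19 | 2.24 | 9/4 |
| $K\ge2$ zero-mean priors | any $R\in(0,1]$ | 2 | 2.91 | 3.77 | 3.98 | 4 |
| Three priors | $R=1$ | 2 | 3 | 10 | 100 | $\infty$ |

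## 6. Discussion

We have determined how much a normal prior can improve screening while remaining safe against wrong knowledge. A prior list can be entered through the prior variances. A group structure is better entered through an ensemble such as (4.1).

The results assume independent normal predictors and $s\log p=o(n)$. The lower bounds apply to any guarantee claimed over a class of designs that contains this one. For a particular correlated design, such as a smooth image, the constants may differ, and we have not determined them. Priors chosen by a nonlinear use of $Y$, such as lists from a preliminary screen, are outside the lower bounds. The bound in Theorem 3(b) is sharp for $\kappa=1$ and $g\to\infty$, by Theorem 2, but we do not know the general frontier for two priors with nonzero means.

## Supplementary Material

We take $\sigma=1$ without loss of generality. Sections S1 and S2 analyze explicit priors. Sections S3 and S4 prove the lower bounds.

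### S1. Approximation of the PMS statistic

In S1 and S2, stochastic orders are uniform over $\gamma$ with $|\mathcal M|\le s$ and $\|\gamma\|_\infty$ at most a fixed constant. In particular, $\|\beta\|^2=O(s\log p/n)$ and $\|Y\|=O_p(\sqrt n)$.

**Lemma S1.** *For any nonrandom set $\mathcal V$ of at most $N\le p$ unit vectors,*
$$\max_{v\in\mathcal V}|v^{\mathrm T}(z-\gamma)|\le\sqrt{\log N/\log p}+O_p(\omega_n).$$

*Proof.* Let $\varsigma=1+\|\beta\|^2$. Given $Y$, the rows of $X$ are independent normal vectors with means $Y_i\beta/\varsigma$ and covariance $I_p-\beta\beta^{\mathrm T}/\varsigma$. Thus $v^{\mathrm T}z$ is conditionally normal, with mean $v^{\mathrm T}\gamma\,\|Y\|^2/(n\varsigma)$ and variance at most $\|Y\|^2/(2n\log p)$.

Since $\|Y\|^2/(n\varsigma)=1+O_p(n^{-1/2})$, the means equal $v^{\mathrm T}\gamma+O_p(\sqrt{s/n})$, uniformly in $v$. The standard deviations are at most $\{1+O_p(\omega_n)\}/\sqrt{2\log p}$. By a union bound, the largest absolute value of $N$ standard normal variables is at most $\sqrt{2\log N}+O_p(1)$. ∎

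**Lemma S2.** *Let $\Lambda$ be nonrandom with $\|\Lambda\|=O(1)$, and let $\nu=\operatorname{tr}\Lambda+\theta\ge(n^3p)^{1/2}$. If $\mu=\alpha(nb_n/\nu)1_p$ with $\alpha=O(1)$, then*
$$\frac{\nu}{nb_n}\hat\beta=\alpha1_p+\Lambda(z+\Delta),\qquad\|\Delta\|_\infty=O_p(n^{-1/2}).$$

*Proof.* For a unit vector $v$, Lemma 1 of Laurent and Massart (2000) gives
$$P\big(|v^{\mathrm T}X\Lambda X^{\mathrm T}v-\operatorname{tr}\Lambda|>2\|\Lambda\|_F\sqrt x+2\|\Lambda\|x\big)\le2e^{-x}.$$
Taking $x=3n$ and a $1/4$-net of at most $9^n$ points yields $\|X\Lambda X^{\mathrm T}-(\operatorname{tr}\Lambda)I_n\|=O_p(\sqrt{np})$. Hence $\|\nu\Omega-I_n\|=O_p(1/n)$. The stated identity holds with
$$\Delta=X^{\mathrm T}(\nu\Omega-I_n)Y/(nb_n)-\alpha X^{\mathrm T}\Omega X1_p .$$
We have $\max_i\|x_i\|=O_p(\sqrt n)$ and $\|X1_p\|=O_p(\sqrt{np})$. The two terms therefore have maximum norms $O_p\{1/(nb_n)\}$ and $O_p(n\sqrt p/\nu)$, and both are $O_p(n^{-1/2})$. ∎

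### S2. Attainment

In an ensemble, we choose the values of $\theta$ so that all members have the same $\nu\ge(n^3p)^{1/2}$. We multiply all scores by $\nu/(nb_n)$, which does not change the ranking.

Fix $(u,h)\in\mathcal E$ with $u>0$ and $\lambda^2h\le u$. Then $\Lambda=\Lambda(u,h)$ is positive definite for large $n$, and its absolute row sums are bounded. Its rows indexed by $\mathcal S$ have norm at most $\kappa^{-1/2}+o(1)$, and its other rows have norm one.

Let $\mathcal N$ be the union of $\mathcal M$ and the groups that meet it. Then $|\mathcal N|\le sg\le s^2$, and $\Lambda\gamma$ vanishes off $\mathcal N$. Apply Lemma S1 separately to the normalized rows in $\mathcal N$, in $\mathcal S$, and off $\mathcal S$. With Lemma S2, the zero-mean PMS statistic satisfies

$$\max_{i\in\mathcal N}\big|T_i-|(\Lambda\gamma)_i|\big|=O_p(\omega_n),\qquad\max_{i\notin\mathcal N}T_i\le1+o_p(1). \tag{S.1}$$

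If $\gamma\in\mathcal C(t)$, then $\mathcal N=\mathcal M$ and $|(\Lambda\gamma)_i|\ge t(u+h)-o(1)$ on $\mathcal M$. Thus

$$T\text{ is consistent on }\mathcal C(t)\text{ whenever }t(u+h)>1. \tag{S.2}$$

If $\|\gamma\|_\infty\le\rho t$, then

$$|(\Lambda\gamma)_i|\ge t\min(1,u-\rho h)\ \text{ if }|\gamma_i|\ge t,\qquad|(\Lambda\gamma)_i|\le(1-\delta_n)t\rho h\ \text{ if }\gamma_i=0. \tag{S.3}$$

The choice $(u,h)=(1,0)$ and $\theta=0$ proves the statement on HOLP in Proposition 1.

*Theorem 1.* The constraints imply $u>0$, $h\le u/2$, and $\min(1,u-\rho h)\ge\max(R,\rho h)$. Let $\gamma\in\mathcal A(t)$ with $tR>1$. By (S.1) and (S.3), the active features outrank those off $\mathcal N$ w.h.p. They exceed the inactive features in $\mathcal N$ by at least $\delta_ntR-O_p(\omega_n)$, which is positive w.h.p. The gain follows from (S.2). When $\lambda=0$, the maximum has $u=\kappa^{-1/2}$, which gives (2.3). ∎

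*Theorem 2.* If $g$ is fixed, $u+h$ is maximized over $\mathcal E$ at $(1,g-1)/\sqrt{g\kappa}$. If this point violates $\rho h\le1$, or if $\lambda=0$, the constrained maximum has $h=1/\rho$. In every case the maximizer defining $G_2$ satisfies

$$u>0,\qquad u^2+\lambda^2h^2=1/\kappa,\qquad\lambda^2h\le u,\qquad(u-\lambda^2h)(1-\rho h)=0. \tag{S.4}$$

Combine the zero-mean priors with matrices $I_p$ and $\Lambda(u,h)$. Off $\mathcal N$, both scores are at most $1+o_p(1)$, so (S.2) persists. On $\mathcal A(t)$, active features score at least $t-O_p(\omega_n)$, by the first prior. Inactive features in $\mathcal N$ score at most $(1-\delta_n)t+O_p(\omega_n)$, by (S.3). This gives consistency for $t>1$. ∎

*Theorem 4.* Use $\Lambda(u,h)$ at the stated maximizer. By (S.1)–(S.3), every feature with $|\gamma_i|\ge t$ outranks all features off $\mathcal N$ w.h.p., and $|\mathcal N|\le d$. For two priors, the same argument applies to $I_p$ combined with $\Lambda(u,h)$ at $(u,h)=(1,g-1)/\sqrt{g\kappa}$. ∎

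*Theorem 3(a).* Use $(\mu,\Lambda)=(0,I_p)$ and the two priors
$$\mu=\pm(1+\delta_n)(nb_n/\nu)1_p,\qquad\Lambda=\delta_n(\Pi+n^{-1}I_p).$$
Since $\|z\|_\infty=O_p(1)$, Lemma S2 gives (4.1), with $|z_i|$ and $|(\Pi z)_i|$ each perturbed by $O_p(n^{-1/2})$, uniformly in $i$. By Lemma S1, $\max_{i\notin\mathcal M}|z_i|\le1+O_p(\omega_n)$. Thus, w.h.p., the second term of (4.1) is the larger one for every inactive feature.

On $\mathcal A(t)$, inactive features therefore score $1+o_p(1)$, and active features score at least $t-o_p(1)$.

On $\mathcal C(t\sqrt{\kappa/g})$, apply Lemma S1 to the normalized indicators of the inactive groups, and then to those of the active groups. It gives
$$\max_{i\notin\mathcal M}\sqrt g\,|(\Pi z)_i|\le\sqrt\kappa+o_p(1),\qquad\min_{i\in\mathcal M}\sqrt g\,|(\Pi z)_i|\ge t\sqrt\kappa-o_p(1).$$
The perturbations are negligible because $g/n\to0$. Consistency on both classes follows for $t>1$. ∎

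*Proposition 2.* The matrix $X_{\mathcal S}^{\mathrm T}\Omega_{\mathcal S}X_{\mathcal S}$ is a projection that fixes $X_{\mathcal S}^{\mathrm T}\Omega_{\mathcal S}Y$. Thus $\tilde\mu_{\mathcal S}=xX_{\mathcal S}^{\mathrm T}\Omega_{\mathcal S}Y$ and $X\tilde\mu=xY$, where $x=\tilde\tau^2/(1+\tilde\tau^2)$. It follows that
$$\hat\beta=\tilde\mu+(1-x)X^{\mathrm T}(XX^{\mathrm T})^{-1}Y.$$

The proof of Lemma S2 uses $Y$ only through its norm, so it applies to both $X$ and $X_{\mathcal S}$. Up to a common factor, the scores are $|z_i+o_p(1)|$ off $\mathcal S$, and $(1+\tilde\tau^2p/q)|z_i+o_p(1)|$ on $\mathcal S$, uniformly in $i$.

Given $Y$, the inactive $z_i$ are independent centered normal variables with variance $\{1+o_p(1)\}/(2\log p)$. The largest inactive score therefore tends in probability to $\max(1,u\sqrt\kappa)$. Active features score $|\gamma_i|+o_p(1)$ off $\mathcal S$ and, if $u<\infty$, $u|\gamma_i|+o_p(1)$ on $\mathcal S$. Comparing these limits proves all the assertions. ∎

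### S3. Reduction to a convex function of two variables

Let $\mathcal J$ contain one feature from each of the first $\lfloor m/2\rfloor$ groups, and let $\mathcal K$ contain all features outside these groups. Then $\log|\mathcal J|\sim\kappa\log p$ and $|\mathcal K|\ge p/2$.

A *pattern* is a pair $c=(c_1,c_2)$. For $j\in\mathcal J$, the vector $c^{(j)}\in\mathbb R^p$ equals $c_1$ at $j$, equals $c_2$ on the rest of the group of $j$, and is zero elsewhere.

A *location* is a uniform random element of $\mathcal J$ or $\mathcal K$. All locations are independent of each other and of $(X,\epsilon)$, and probabilities include their randomness. We use $j,j'$ for locations in $\mathcal J$ and $k$ for a location in $\mathcal K$. Throughout, $\log d=o(\log p)$.

**Lemma S3.** *Let $A(y)=a^0+a^{\mathrm T}y$ and $y_0\in\mathbb R^n$ be determined by $X$ and by locations other than $j$. For a fixed pattern $c$, put $D=b_nXc^{(j)}$. Then*
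$$A(y_0+\epsilon+D)=\{1+o_p(1)\}A(y_0+\epsilon).$$
*The same holds for $D=b_nrx_k$ with $r$ fixed, if $k$ replaces $j$ in the hypothesis. It also holds for $D=\eta_n\epsilon$ with nonrandom $\eta_n\to0$.*

*Proof.* There is nothing to prove where $a=0$. Otherwise, $A(y_0+\epsilon)$ is conditionally normal with standard deviation $\|a\|$, so $\|a\|/|A(y_0+\epsilon)|=O_p(1)$. It suffices to show that $a^{\mathrm T}D/\|a\|=o_p(1)$. This is clear for $D=\eta_n\epsilon$.

For $c\neq0$, the $N=|\mathcal J|$ vectors $Xc^{(i)}/\|c^{(i)}\|$, $i\in\mathcal J$, form a standard normal matrix $Z$. We have $\mathrm E\|Z\|^2=O(n+N)$ (Vershynin (2018, Section 4.4)). Averaging first over $j$ gives
$$\mathrm E\frac{(a^{\mathrm T}D)^2}{\|a\|^2}\le b_n^2\|c^{(j)}\|^2\,\frac{\mathrm E\|Z\|^2}{N}=O\Big\{g\log p\Big(\frac1n+\frac1N\Big)\Big\}\to0 .$$
The argument for $k$ is identical. ∎

We use this lemma as follows. Each score of a $K$-affine statistic is a maximum of $2K$ affine *pieces*. Take a fixed number of scores whose indices do not involve the location of $D$, and apply the lemma to their pieces and to all differences of pieces. Then adding $D$ w.h.p. preserves the order of all these pieces. It multiplies each score, each maximum of scores, and each difference of two such maxima by $1+o_p(1)$.

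A *decoy* at a new location $o$ is either a vector $c^{(o)}$ with $o\in\mathcal J$ and $\limsup\|c^{(o)}\|^2<\kappa$, or a vector $re_o$ with $o\in\mathcal K$ and fixed $|r|<1$. The next lemma says that decoys can be neither located nor detected. Its patterns may depend on $n$. Part (a) is the usual change-of-measure converse. Part (b) is the soft covering argument of information theory (Wyner (1975); Cuff (2013)). We include both proofs.

**Lemma S4.** *Let $\pi$ be a sum of a fixed number of decoys, and let $Y^*=b_nX(c^{(j)}+\pi)+\sigma_n\epsilon$, where $\sigma_n\to1$.*

*(a) For any statistic computed from $(X,Y^*)$, w.h.p. no decoy location belongs to $\widehat{\mathcal M}_d$.*

*(b) Suppose that $1-\sigma_n^2$ is $b_n^2$ times the sum of the squared norms of the decoys. Then the total variation distance between the laws of $(X,j,Y^*)$ and $(X,j,b_nXc^{(j)}+\epsilon)$ tends to zero.*

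*Proof.* Consider one decoy, with $N$ possible locations. Its possible contributions $v_1,\dots,v_N$ to $Y^*$ are independent $\mathrm N(0,\eta I_n)$ vectors. Here $\eta\to0$, and $n\eta/2\le(1-2\varepsilon)\log N$ for some $\varepsilon>0$ and all large $n$.

(a) Condition on $X$ and the other locations. Let $Q$ be the law of $Y^*$ with this decoy removed. Let $L_i$ be the likelihood ratio, against $Q$, of the law with the decoy at $i$. At the true location $o$, w.h.p.,
$$\log L_o=\|v_o\|^2/(2\sigma_n^2)+v_o^{\mathrm T}\epsilon/\sigma_n\le(1-\varepsilon)\log N.$$
Therefore
$$P(o\in\widehat{\mathcal M}_d)\le o(1)+N^{-\varepsilon}\,\mathrm E\sum_iQ(i\in\widehat{\mathcal M}_d)\le o(1)+dN^{-\varepsilon}\to0.$$

(b) Let $\phi_x$ be the density of $\mathrm N(0,xI_n)$. Let $x\to1$, and put $L(v,y)=\phi_{x-\eta}(y-v)/\phi_x(y)$. For each $y$, the variables $L(v_i,y)$ are independent with mean one.

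Let $P_1$ be the law under which $y=v_1+\sqrt{x-\eta}\,\epsilon$. Under $P_1$,
$$\log L(v_1,y)=\frac n2\log\frac x{x-\eta}+\frac12\Big(\frac{\|y\|^2}x-\|\epsilon\|^2\Big).$$
This has mean $\{1+o(1)\}n\eta/2$ and variance $n\eta/x$, so $P_1(L>N^{1-\varepsilon})\to0$. Truncate $L$ at $N^{1-\varepsilon}$. For each $y$, the truncated variables have variance at most $N^{1-\varepsilon}$. Hence
$$\mathrm E\int\Big|\frac1N\sum_iL(v_i,y)-1\Big|\phi_x(y)\,dy\le2P_1(L>N^{1-\varepsilon})+N^{-\varepsilon/2}\to0 .$$

Thus, given $X$, the contribution of this decoy plus $\mathrm N\{0,(x-\eta)I_n\}$ noise can be replaced by $\mathrm N(0,xI_n)$ noise, at an expected total variation cost of $o(1)$. Given $X$, the decoys and $j$ are independent, and convolution does not increase total variation. Removing the decoys one at a time proves (b). ∎

We now name four properties of fixed patterns. "At $\gamma$" means at $Y=b_nX\gamma+\epsilon$.

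- $c$ is *weak* if $c=(y_1,\lambda y_2)$ with $y_1^2+y_2^2<\kappa$. A weak pattern at a new location is a decoy.
- $c$ is *found* if w.h.p. $j\in\widehat{\mathcal M}_d$ at $c^{(j)}$.
- $c\prec c'$ if w.h.p. $T_j<T_{j'}$ at $c^{(j)}+c'^{(j')}$.
- For a number $r>0$, $c\prec r$ if w.h.p. $T_j<T_k$ at $c^{(j)}+re_k$.

**Lemma S5** (Reduction)**.** *Let $T$ be $K$-affine, and suppose that some pattern is found. Fix a finite set $\mathcal P$ of patterns containing $0$, a number $r>0$, and $\delta\in(0,1)$. Write $c^\pm=(1\pm\delta)c$. Then there is a function*
$$\Phi(c)=\max_{l\le K}|w_l+u_lc_1+h_lc_2|$$
*such that, for all $c,c'\in\mathcal P$:*

*(i) $\Phi(c^-)\le1$ if $c$ is weak;*

*(ii) $\Phi(c^+)>1$ if $c$ is found;*

*(iii) $\Phi(c^-)-1\le(1+\delta)\{\Phi(c'^+)-1\}$ if $c\prec c'$ and $c'$ is found;*

*(iv) $\Phi(c^-)\le\max\{1,(1+\delta)r\}$ if $c\prec r$.*

*Proof.* Fix $r_0\in(1/(1+\delta),1)$ and $B=2(|\mathcal P|+2)$. Take $B$ decoys of each weak pattern in $\mathcal P$, and $B$ decoys of each of the forms $r_0e_o$ and $-r_0e_o$. Let $\pi$ be their sum, and let $V=\max_oT_o$, where $o$ ranges over their locations. Write $[\gamma]$ for evaluation at $\gamma+\pi$, and define

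$$\varphi_j(c)=\frac{T_j[c^{(j)}]}{V[c^{(j)}]},\qquad\psi_k(x)=\frac{T_k[xe_k]}{V[xe_k]}.$$

A feature with score zero is never in $\widehat{\mathcal M}_d$, since $d<p$. Because some pattern is found, the score at a location in $\mathcal J$ is w.h.p. not identically zero as a function of $Y$. The denominators are therefore positive w.h.p. We set a ratio to zero if its denominator vanishes.

*Step 1: the form of $\varphi_j$.* By Lemma S3, w.h.p. one piece of $V$ is maximal at all the points $[c^{(j)}]$, $c\in\mathcal P$. Thus $V[c^{(j)}]=V_0+\ell_0(c)$, with $\ell_0$ linear and
$$\alpha_c:=V_0/\{V_0+\ell_0(c)\}=1+o_p(1).$$
Write $T_j[c^{(j)}]=\max_l|W_l+\ell_l(c)|$, with $\ell_l$ linear, and put $w_l=W_l/V_0$. Then
$$\frac{W_l+\ell_l(c)}{V_0+\ell_0(c)}=w_l+\frac{(\ell_l-w_l\ell_0)(\alpha_cc)}{V_0}.$$
Hence $\varphi_j(c)=\Phi(\alpha_cc)$ on $\mathcal P$, for a random function $\Phi$ of the required form. In the same way, $\psi_k(x)=\max_l|w'_l+u'_l\alpha'_xx|$ for $x\in\{r,\pm r_0\}$, with $\alpha'_x=1+o_p(1)$.

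*Step 2: weak patterns.* If $c$ is weak, then at $c^{(j)}+\pi$ the location $j$ is exchangeable with the locations of the $B$ decoys of pattern $c$. Thus $P\{\varphi_j(c)>1\}\le1/(B+1)$. The same bound holds for $\psi_k(\pm r_0)$. With probability at least $1/2$, therefore,

$$\varphi_j(c)\le1\text{ for all weak }c\in\mathcal P,\qquad\psi_k(\pm r_0)\le1. \tag{S.5}$$

*Step 3: found patterns.* Let $c$ be found, and take $Y^*$ as in Lemma S4(b). By that lemma, w.h.p. $\widehat{\mathcal M}_d$ contains $j$ and no decoy location. Hence $T_j>V$ at $Y^*$. By Lemma S3, the inequality persists w.h.p. when $\sigma_n$ is replaced by one. Thus $\varphi_j(c)>1$ w.h.p.

*Step 4: the relation $c\prec c'$.* Suppose that $c\prec c'$ and that $c'$ is found. Adding the decoys one at a time, Lemma S3 shows that $T_j<T_{j'}$ still holds w.h.p. at $c^{(j)}+c'^{(j')}+\pi$. At this point, again by Lemma S3,
$$\frac{T_j-V}V=\{1+o_p(1)\}\{\varphi_j(c)-1\},\qquad\frac{T_{j'}-V}V=\{1+o_p(1)\}\{\varphi_{j'}(c')-1\}.$$
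Put $F_i=\varphi_i(c)-1$ and $H_i=(1+\delta)\{\varphi_i(c')-1\}$. By Step 3, $H_{j'}>0$ w.h.p., so $F_j<H_{j'}$ w.h.p.

We need this inequality at a single location. If $F_j\ge H_j$ and $F_{j'}\ge H_{j'}$, then $F_j\ge H_{j'}$ or $F_{j'}\ge H_j$. The pairs $(F_j,H_j)$ and $(F_{j'},H_{j'})$ are independent and identically distributed given $X$, $\epsilon$ and the decoy locations. By Jensen's inequality,
$$P(F_j\ge H_j)^2\le P(F_j\ge H_j,\ F_{j'}\ge H_{j'})\le2P(F_j\ge H_{j'})\to0 .$$

*Step 5: the relation $c\prec r$.* As at the start of Step 4, w.h.p.
$$\varphi_j(c)-1\le\{1+o_p(1)\}\{\psi_k(r)-1\}.$$
On the event (S.5), $|w'_l|+\{1-o_p(1)\}r_0|u'_l|\le1$ for all $l$. Thus $\psi_k(r)\le\max[1,\{1+o_p(1)\}r/r_0]$. Since $1/r_0<1+\delta$, we obtain $\varphi_j(c)\le\max\{1,(1+\delta)r\}$ on (S.5), outside an event of vanishing probability.

*Step 6: conclusion.* For large $n$, all the preceding conclusions hold together with positive probability, along with $|\alpha_c-1|\le\delta$ for $c\in\mathcal P$. Fix such an outcome. Since $0$ is weak, $\Phi(0)\le1$. The convex function $x\mapsto\max\{\Phi(xc),1\}$ is then nondecreasing on $[0,\infty)$. We may therefore replace $\alpha_c$ by $1-\delta$ in upper bounds on $\Phi$, and by $1+\delta$ in lower bounds. This gives (i)–(iv). ∎

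### S4. Lower bounds

*Proposition 1.* Apply Lemma S4(a) with $c=0$, $\sigma_n=1$, $d=s$, and a single decoy. Take the decoy to be either $te_o$ or the pattern $t\sqrt{\kappa/g}\,(1,1)$. Consistency would place $o$ in $\widehat{\mathcal M}_s$ w.h.p., which is impossible. The same argument with the given $d$ shows that $R\le1$ in Theorem 4. ∎

In the proofs of Theorems 1–3, suppose that $T$ attains $(G,R)$, and take $d=s$. Proposition 1 gives $R\le1$. Because $s\ge2g$ and $j\ne j'$ w.h.p., Definition 1 implies the following, for $t_0>1/G$, $t>1/R$ and $\xi\in\{0,\pm\rho\}$:

$$\pm t_0(1,1)\text{ and }\pm t(1,\xi)\text{ are found},\qquad\pm t(0,\rho)\prec t(1,\xi),\qquad\pm t(0,\rho)\prec t. \tag{S.6}$$

*Theorem 1.* Apply Lemma S5 with $K=1$. Take a symmetric set $\mathcal P$ containing finitely many weak patterns and the patterns in (S.6) for finitely many $t_0$ and $t$. Let $r$ be one of these values of $t$, so that $r>1$. Write $\Phi(c)=|w+\ell(c)|$, where $\ell(c)=uc_1+hc_2$. Then $|w|\le1$, and we may assume $u\ge0$. Note that
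$$\max_\pm\Phi(\pm c)=|w|+|\ell(c)|,\qquad\min_\pm\Phi(\pm c)=\big||w|-|\ell(c)|\big|.$$

Parts (i) and (ii) now give

$$(1-\delta)|\ell(c)|\le1\ \text{ if }c\text{ is weak},\qquad(1+\delta)|\ell(c)|>1\ \text{ if }\pm c\text{ are found}. \tag{S.7}$$

Since $|w|-1\le0$, parts (iii) and (iv) give
$$(1-\delta)\rho|h|\le(1+\delta)^2|u+\xi h|,\qquad(1-\delta)\rho|h|\le1+\delta .$$

Let $\delta\to0$. At the same time, enlarge $\mathcal P$ so that its weak patterns become dense among all weak patterns, and so that the smallest $t_0$ and $t$ decrease to $1/G$ and $1/R$. The inequalities above keep $(u,h)$ bounded. Any limit point satisfies
$$u^2+\lambda^2h^2\le1/\kappa,\qquad|u+h|\ge G,\qquad\rho|h|\le1,\qquad|u+\xi h|\ge\max(R,\rho|h|).$$
Taking $\xi=0$ gives $u\ge\rho|h|$. Taking $\xi=\pm\rho$ then gives $u-\rho|h|\ge\max(R,\rho|h|)$. Thus $(u,|h|)$ is feasible for $G_1(R)$, and $G\le u+|h|\le G_1(R)$. ∎

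*Theorem 2.* We first show that $r(0,\rho)\prec r$ for every $r>0$. Fix $t>1/R$. The ranking by a $K$-linear statistic is unchanged when $Y$ is multiplied by $r/t$. By (S.6), the required event therefore holds w.h.p. when the noise is $(r/t)\epsilon$.

Given $(X,j,k)$, this event depends only on the projection of the noise onto a subspace of dimension $D\le2K$. The law $\mathrm N(0,I_D)$ is absolutely continuous with respect to $\mathrm N\{0,(r/t)^2I_D\}$, and these finitely many pairs of laws do not depend on $n$. The conditional failure probability tends to zero in probability under the second law, and hence also under the first. This proves the claim.

Let $(u,h)$ be the maximizer in (S.4). Put $c_*=\kappa(u,\lambda^2h)$ and $x=h(u-\lambda^2h)/(uG_2)$. By (S.4), $rc_*$ is weak for $0<r<1$, $x\ge0$, $1-x=1/(\kappa uG_2)>0$, and
$$(1-x)c_*+x(0,\rho)=(1,1)/G_2 .$$

Apply Lemma S5 with $r=1/(1+\delta)$ and $\mathcal P=\{0,\ rc_*,\ r(0,\rho),\ t_0(1,1)\}$. By (i), (iv) and convexity, $\Phi\le1$ on the segment from $0$ to $(1-\delta)r(1,1)/G_2$. By (ii), $(1+\delta)t_0>(1-\delta)r/G_2$. Letting $\delta\to0$ and $t_0\downarrow1/G$ gives $G\le G_2$. ∎

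*Theorem 3(b).* Put $\bar G=(1+1/\rho)/\sqrt\kappa$. Suppose that $G>\bar G$, and fix $t_0\in(1/G,1/\bar G)$. For small $\delta$, take $t>\max(1/R,1/\delta)$. Apply Lemma S5 with $K=2$ to the patterns in (S.6), the zero pattern, and the weak patterns $\pm((1-\delta)\sqrt\kappa,0)$. Part (i) gives
$$(1-\delta)^2\sqrt\kappa\,|u_l|\le1-|w_l|,\qquad l=1,2.$$
Label the two terms of $\Phi$ so that the first is maximal at $(1+\delta)t(1,0)$. Part (iii), with $\xi=0$, gives
$$|w_l|+(1-\delta)t\rho|h_l|\le|w_1|+(1+\delta)^2t|u_1|,\qquad l=1,2.$$
These inequalities and $1/t<\delta$ imply
$$|u_1+h_1|\le\{\bar G+O(\delta)\}(1-|w_1|),\qquad|u_2+h_2|\le\bar G+O(\delta),$$
with constants depending only on $\kappa$ and $\rho$.

For small $\delta$, we have $(1+\delta)t_0\{\bar G+O(\delta)\}\le1$. The first term of $\Phi$ is then at most one at both points $\pm(1+\delta)t_0(1,1)$. The second term is at most one at whichever of these points makes its linear part oppose $w_2$. This contradicts (ii). Finally, $\bar G<\sqrt{g/\kappa}$ for $g\ge5$, which proves the last assertion of the theorem. ∎

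*Theorem 4.* With the given $d$, the patterns $\pm t_0(1,1)$ and $\pm t(1,\xi)$ are found for all $t_0>1/G$, $t>1/R$ and $|\xi|\le\rho$. Lemma S5 gives (S.7), as in the proof of Theorem 1. Since $\lambda>0$, its first inequality bounds both $u$ and $h$.

Pass to a limit as before, now also letting the values of $\xi$ become dense in $[-\rho,\rho]$. We obtain $(u,|h|)\in\mathcal E$, $|u+h|\ge G$, and $|u+\xi h|\ge R$ for all $|\xi|\le\rho$. The function $\xi\mapsto u+\xi h$ cannot change sign on this interval, so $u-\rho|h|\ge R$. ∎
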